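\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\title[Eigenvectors of Hankel type random matrices]{Fractal eigenvectors of a class of Hankel type Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, fractal eigenvectors, spectral shift, Fisher--Hartwig asymptotics}
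\subjclass[2020]{Primary 60B20; secondary 15B05, 47B35.}

\begin{document}

\begin{abstract}
We study the symmetric matrices with link function $i+j \pmod{\lfloor n/\theta\rfloor}$ and standard Gaussian input. For integer $\theta$, an eigenvector with nonzero eigenvalue occupies one Fourier frequency. We show that for every non-integer $\theta>1$ almost all such eigenvectors are fractal. At the eigenvalue $x$ they occupy between $n^{2\xi(1-\xi)-o(1)}$ and $n^{4\xi(1-\xi)+o(1)}$ frequencies, where $\xi=F_\theta+\theta\,\partial_\theta F_\theta-\frac x2F_\theta'$ and $F_\theta$ is the limiting spectral distribution. Outside a discrete set of $x$, both exponents lie strictly between $0$ and $1$. For $\theta<1$ the same holds when $\theta x^2>8$, and in particular for the Hankel matrix when $|x|>4$. We also show that $F_\theta$ is real analytic in these ranges.
\end{abstract}
\maketitle

\section{Introduction}

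Let $A_n$ be an $n\times n$ real symmetric random matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. When $n^{-1}\sum_i\delta_{\lambda_i}$ has a non-random weak limit, that limit is called the limiting spectral distribution (LSD).

A patterned matrix has the form $n^{-1/2}((x_{L(i,j)}))$, for an input sequence $\{x_i\}$ and a link function $L$. The LSD exists for many patterns, among them the Reverse Circulant \cite{BM} and the Hankel \cite{BDJ}. Basak, Bose and Mukherjee \cite{BBM} placed these two in the family
\begin{equation}\label{model}
A_n^\theta=n^{-1/2}\big(\big(x_{(i+j)\bmod m}\big)\big)_{i,j\le n},\qquad m=\lfloor n/\theta\rfloor ,
\end{equation}
which is Hankel for $\theta\le1/2$ and Reverse Circulant for $\theta=1$. They proved that the LSD $F_\theta$ exists and is continuous in $\theta$, and they identified it for integer $\theta$. For other $\theta$ the limit is poorly understood. A density is known to exist for the Toeplitz LSD \cite{SV}, but the Hankel case is still listed as open in \cite{BV}.

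Although the LSD passes continuously through the integers, the eigenvectors need not. For integer $\theta$ they are sinusoids. For the Hankel matrix, the numerical work of Bogomolny and Giraud \cite{BG} indicates that they have non-trivial fractal dimensions in Fourier space, like the states at an Anderson transition. Such dimensions have been computed perturbatively for several critical ensembles \cite{Lev,BG2}. We know of no published proof of fractality for a matrix of the form \eqref{model}.

We prove it for Gaussian input and every non-integer $\theta>1$, and for the outer part of the spectrum when $\theta<1$ (Theorem \ref{thm:vec}). The dimension is governed by the rate at which the LSD changes with the index. More precisely, let $\xi$ be the derivative of $\theta F_\theta(E/\sqrt\theta)$ in $\theta$, taken at $E=\sqrt\theta x$. Then the dimension at the eigenvalue $x$ lies between $2\xi(1-\xi)$ and $4\xi(1-\xi)$. No parameter is assumed to be small. We also show that $F_\theta$ is real analytic in the same ranges (Theorem \ref{thm:lsd}).

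The size of a Fourier coefficient of an eigenvector is controlled by a $2\times2$ matrix $Y$, and we find the exact growth exponent of $\det Y$ (Theorem \ref{thm:det}). The idea is to write $\det Y$ as a ratio of two real symmetric determinants, in one of which the disorder has changed sign on half of the frequencies. In each of them we replace the disorder by a complex constant, and the sign change becomes a Fisher--Hartwig singularity. For Cauchy disorder such a replacement is exact, as Lloyd observed \cite{Ll}. Here it rests on the fact that a Gaussian law with slightly complex variance still acts as a contraction on suitable analytic functions.

Section \ref{sec:main} sets up the notation and states the main results. Section \ref{sec:lsd} proves Theorem \ref{thm:lsd} and the estimate behind the replacement. Section \ref{sec:det} evaluates $\det Y$, and Section \ref{sec:vec} proves Theorem \ref{thm:vec}.

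\section{Preliminaries and Main Results}\label{sec:main}

Throughout, the input is i.i.d.\ $N(0,1)$ and $\theta$ is not an integer. The proofs use only that $n/m\to\theta$. Put
\[
d=\lfloor\theta\rfloor,\qquad n'=n-dm,\qquad q=\pi n'/m,
\]
so that $q$ stays in a compact subset of $(0,\pi)$.

We first pass to Fourier space, as Sen and Vir\'ag \cite{SV} do for Toeplitz matrices. Call $j\in\{0,\dots,\lfloor m/2\rfloor\}$ a \emph{site} and let $\vartheta_j=2\pi j/m$. Label the rows of $A_n^\theta$ by $t=t_0,\dots,t_0+n-1$, where $t_0=-(n'-1)/2$, and define
\[
b_t(j)=\sqrt{2/m}\,(\cos\vartheta_jt,\ \sin\vartheta_jt).
\]
The two coordinates at a site are its \emph{channels}. At the \emph{end sites}, $j=0$ and (for even $m$) $j=m/2$, one coordinate vanishes for all $t$. We drop it and divide the other by $\sqrt2$. The same convention applies to all trigonometric formulas below. Then $b_{t+m}=b_t$, and any $m$ consecutive $b_t$ form an orthonormal basis.

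Let $\cB$ have columns $b_t$. Expanding the input in its Fourier series gives
\begin{equation}\label{fourier}
M:=\sqrt{n/m}\,A_n^\theta=\cB^TR\cB,\qquad
R=\bigoplus_jR_j,\qquad R_j=\frac1{\sqrt2}\begin{pmatrix}g_j&g_j'\\g_j'&-g_j\end{pmatrix},
\end{equation}
with independent standard Gaussians $g_j,g_j'$. At an end site $R_j=g_j$. Further,
\[
D:=\cB\cB^T=d+\Pi,
\]
where $\Pi=\sum_{|t|\le|t_0|}b_tb_t^T$ is an orthogonal projection. It preserves the channels, and its entries in them are
\begin{equation}\label{kernel}
\kappa(j-l)\pm\kappa(j+l),\qquad \kappa(l)=\frac{\sin ql}{m\sin(\pi l/m)}.
\end{equation}
In particular $\|D_{jl}\|\le C/(1+|j-l|)$.

For a unit eigenvector $u$ with nonzero eigenvalue, $\hat u=\cB u$ satisfies $1\le\|\hat u\|^2\le d+1$. The \emph{Fourier distribution} of $u$ is
\[
\pi_u(k)=|\hat u(k)|^2/\|\hat u\|^2 .
\]
Away from the end sites it is proportional to $|\sum_tu(t)e^{2\pi ikt/m}|^2$. If $n=\theta m$ with $\theta$ an integer, then $D$ is scalar and $\pi_u$ is almost surely a point mass. Let
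\[
U_\theta=\R\setminus\{0\}\quad\text{if }\theta>1,\qquad U_\theta=\{x:\theta x^2>8\}\quad\text{if }\theta<1 .
\]

\begin{theorem}\label{thm:lsd}
Let $\theta>0$ be a non-integer. Then $F_\theta$ is real analytic on $U_\theta$. There is a set $Z_\theta$, with no accumulation point in $U_\theta$, such that on $U_\theta\setminus Z_\theta$ the function
\[
\xi(x)=F_\theta(x)+\theta\,\partial_\theta F_\theta(x)-\tfrac x2F_\theta'(x)
\]
exists, is real analytic, and takes values in $(0,1)\setminus\{1/2\}$.
\end{theorem}

Write $\tau=\xi(1-\xi)$, so that $0<2\tau<4\tau<1$ on $U_\theta\setminus Z_\theta$.

\begin{theorem}\label{thm:vec}
Let $\theta>0$ be a non-integer and let the input be i.i.d.\ $N(0,1)$. For every compact $\mathcal K\subset U_\theta\setminus Z_\theta$ and every $\epsilon>0$,
\[
\frac1n\,\E\sum_{i:\lambda_i\in\mathcal K}\ \sum_k\pi_{u_i}(k)\,
\I\Big(\pi_{u_i}(k)\notin\big[n^{-4\tau(\lambda_i)-\epsilon},\,n^{-2\tau(\lambda_i)+\epsilon}\big]\Big)\longrightarrow0 .
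\]
\end{theorem}

Markov's inequality turns this into a statement about individual eigenvectors.

\begin{cor}
In the setting of Theorem \ref{thm:vec}, with probability tending to one, all but $o(n)$ of the $u_i$ with $\lambda_i\in\mathcal K$ have the following properties. Some set of $n^{4\tau(\lambda_i)+\epsilon}$ frequencies has $\pi_{u_i}$-mass $1-o(1)$. Every set of $n^{2\tau(\lambda_i)-\epsilon}$ frequencies has mass $o(1)$. The entropy satisfies
\[
2\tau(\lambda_i)-\epsilon\le-\frac1{\log n}\sum_k\pi_{u_i}(k)\log\pi_{u_i}(k)\le4\tau(\lambda_i)+\epsilon .
\]
\end{cor}

\begin{remark}
For $\theta>1$ the nonzero eigenvalues of $M$ are those of $D^{1/2}RD^{1/2}$, whose singular values dominate those of $R$. Few of them are therefore near zero, and $\mathcal K$ can be chosen to contain all but an arbitrarily small proportion of them. The choice $\theta=1/2$ gives the Hankel matrix in the range $|x|>4$. There $\partial_\theta F_\theta=0$, because $F_\theta$ is constant for $\theta\le1/2$.
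\end{remark}

\begin{remark}
We do not determine the dimension exactly. It is twice the larger of the two growth exponents of $Y$, and Theorem \ref{thm:det} gives only their sum. Nor do we treat $\theta x^2\le8$ when $\theta<1$, a range which contains most of the Hankel spectrum. This restriction comes only from Proposition \ref{prop:cont}.
\end{remark}

We write $\Lambda=\log n$ and $\im X=(X-X^*)/2i$. The restriction of a matrix $X$ to a set $S$ of sites is $X_S$. The notation $X\prec y$ means that $\PP(\|X\|>n^\delta y)\to0$ for every $\delta>0$. We shall need two estimates of Wegner type.

\begin{lemma}\label{lem:weg}
Let $X=\omega R^{-1}+B$, where $\omega_j\in\{0,\pm1\}$ and $B$ is deterministic and complex symmetric. Suppose that $\im B\ge0$, and that $\im B$ is positive definite on the sites with $\omega_j=0$. If $\omega\neq0$ on $S$, then
\[
\PP\big(\|(X^{-1})_S\|>t\big)\le C|S|^2t^{-c}
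\]
with absolute constants $C,c>0$.
\end{lemma}

\begin{proof}
Given the other sites, $(X^{-1})_{jj}=\pm(1-R_j\Xi)^{-1}R_j$ for a complex symmetric $\Xi$. The coefficients of the polynomial $\det(1-R_j\Xi)$ control $1$, $\det\Xi$ and the traceless part of $\Xi$. So its $L^2$ norm is at least $c(1+\|\Xi\|)$. The adjugate of $1-R_j\Xi$ has norm at most $1+\|R_j\|\|\Xi\|$. A quadratic Gaussian polynomial $Q$ satisfies $\PP(|Q|\le\delta\|Q\|_{L^2})\le C\delta^{1/2}$ \cite{CW}. This proves the case $|S|=1$.

In general let $\Gamma=((X+i1_S/t)^{-1})_S$. If $\|(X^{-1})_S\|>t$, then $\|\Gamma\|\ge t/2$. As $-\im\Gamma\ge\Gamma^*\Gamma/t$, some diagonal block of $\Gamma$ has norm at least $t/(8|S|)$. Now use the first case.
\end{proof}

\begin{lemma}\label{lem:palm}
Let $E_i$ be the eigenvalues of $M$, and let $k$ not be an end site. For $E\in\R$ let $\mathcal R(E)$ be a possibly empty set of values of $R_k$, depending measurably on $E$ and $(R_j)_{j\ne k}$. Then
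\[
\E\sum_i|\hat u_i(k)|^2\,\I\big(R_k\in\mathcal R(E_i)\big)\le C\int\E\min\big(1,\operatorname{diam}\mathcal R(E)\big)\,dE .
\]
\end{lemma}

\begin{proof}
First order perturbation theory gives $|\hat u_i(k)|^2\le\sqrt2(|\partial_{g_k}E_i|+|\partial_{g_k'}E_i|)$ almost everywhere. For the first term, fix all variables except $g_k$, bound its density by one, and change variables to $E=E_i(g_k)$. For almost every $E$, the polynomial $\det(M-E)$ is nonzero and has at most two roots in $g_k$. A root contributes only if $g_k'$ lies in the projection of $\mathcal R(E)$, which has probability at most $C\min(1,\operatorname{diam}\mathcal R(E))$. The second term is handled in the same way.
\end{proof}

\section{The LSD}\label{sec:lsd}

Since $M$ and $-M$ have the same law, we consider only $x>0$. Our spectral parameter is $w=1/E$. Let $W=(0,\infty)$ if $d\ge1$, and $W=(0,8^{-1/2})$ if $d=0$.

Analyticity of a density of states is classically proved at strong disorder, by deforming contours in a convergent expansion \cite{CFS}. The following lemma takes the place of that expansion. Let $\mu_\varrho$ be the law of $\varrho R_j$, with its density continued analytically to $|\arg\varrho|<\pi/4$. It is a complex measure of total mass one. Write $r=\|R_j\|$.

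\begin{lemma}\label{lem:contr}
Let $v_\alpha(R_j)$ be a complex matrix of norm less than one, and let $c_\alpha=(1+\|v_\alpha\|^2)/(1-\|v_\alpha\|^2)$. Suppose that $\alpha c_\alpha/\gamma\to1$ uniformly as $\alpha\downarrow0$, where either $\gamma=2/5$, or $\gamma=(1+r^2)/(2\eta_0)$ with $\eta_0>\sqrt8$. Then for small $\alpha$ and every bounded analytic $F$ on the open unit ball of matrices,
\[
\Big|\int F(v_\alpha)\,d\mu_{e^{i\alpha}}\Big|\le\sup|F| .
\]
The same bound holds for several sites and the product measure.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{e^{i\alpha}}$. It suffices to show that $\re\int f(v_\alpha)\,d\mu\ge0$ for bounded analytic $f$ with $\re f>0$. As $\mu$ has mass one, we may assume that $f(0)=1$. The Schwarz lemma gives $|f(v_\alpha)-c_\alpha|\le(c_\alpha^2-1)^{1/2}\le c_\alpha-1/(2c_\alpha)$. Hence
\[
\re\int f(v_\alpha)\,d\mu\ge\int\frac{d|\mu|}{2c_\alpha}-\int c_\alpha\,d(|\mu|-\re\mu).
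\]
We have $d\mu/d\mu_1=1+i\alpha\beta+O(\alpha^2)$, where $\beta=2(r^2-1)$, or $\beta=r^2-1$ at an end site. By dominated convergence the right side is
\[
\tfrac\alpha2\big(\E\gamma^{-1}-\E\gamma\beta^2+o(1)\big).
\]
Now $\E\beta^2\le4$, $\E(1+r^2)\beta^2\le16$ and $\E(1+r^2)^{-1}\ge1/2$. So $\E\gamma^{-1}-\E\gamma\beta^2$ is at least $5/2-8/5$ in the first case, and at least $\eta_0-8/\eta_0$ in the second. Both are positive. For several sites, integrate one variable at a time.
\end{proof}

Let $I$ be an interval of sites, and let $\Phi$ be a real matrix with orthonormal columns supported on $I$. For $\im w<0$ define
\[
\cG_I(w)=(R_I^{-1}-wD_I)^{-1},\qquad
\Theta(w)=\Phi^T\big(R_I^{-1}-wD_I+i\epsilon_0\Phi\Phi^T\big)^{-1}\Phi .
\]
We drop the index $I$ when it is the set of all sites. Note that $(1-wM)^{-1}=1+w\cB^T\cG\cB$.

\begin{prop}\label{prop:cont}
Let $w_0\in W$. There are $\epsilon_0,\delta_0,C>0$, depending only on $w_0$ and $d$, with the following property. For every polynomial $P$ in the matrix entries, $\E P(\Theta(w))$ continues analytically to
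\[
\Omega=\{\im w<0\}\cup\{|w-w_0|<\delta_0\},
\]
and is bounded there by $\sup_{\|X\|\le C}|P(X)|$. With $(1-wM)^{-1}$ in place of $\Theta$, the continuation exists and the bound holds on the disc.
\end{prop}

\begin{proof}
In the lower half-plane $\|\Theta\|\le1/\epsilon_0$, so only the disc matters. Let $B=wD_I-i\epsilon_0\Phi\Phi^T$ and $K=(D_I+\epsilon_0\Phi\Phi^T)^{1/2}$, with $\Phi=0$ for the second assertion. Both matrices in the statement are bounded affine functions of $K(R_I^{-1}-B)^{-1}K$.

For $\varrho>0$ we may replace $R$ by $R/\varrho$ and integrate against $\bigotimes\mu_\varrho$. This replaces $R_I^{-1}-B$ by $\varrho(R_I^{-1}-B')$, where $B'=B/\varrho$. The resulting integral is analytic in $(\varrho,w)$ when $|\arg\varrho|<\pi/4$ and $\im(w/\varrho)<0$, since $-\im B'\ge cK^2$ locally there. It does not depend on $\varrho$. So $\varrho=e^{i\alpha}$ gives the continuation. By Lemma \ref{lem:contr}, it remains to bound $K(R_I^{-1}-B')^{-1}K$ on a suitable product of balls.

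\smallskip\noindent\textbf{Case I: $d\ge1$.} Let $z_0=dw_0(4-i\sqrt2)/3$, and put
\[
u=(R_I^{-1}-\bar z_0)(R_I^{-1}-z_0)^{-1},\qquad T=(B'-z_0)(B'-\bar z_0)^{-1}.
\]
Then $u$ is block diagonal and unitary, and
\[
(R_I^{-1}-B')^{-1}=(B'-\bar z_0)^{-1}(1-uT)^{-1}(u-1).
\]
When $w=w_0$ and $\epsilon_0=0$, the matrix $B'$ is normal, with eigenvalues $z=e^{-i\alpha}dw_0x$ for $x\in[1,2]$. For $t=|z-z_0|/|z-\bar z_0|$ we have
\[
\alpha\,\frac{1+t^2}{1-t^2}=\alpha+\frac{\alpha|z-z_0|^2}{2\im z\,\im z_0}\longrightarrow\frac{3x-8+6/x}{\sqrt8}\le\frac1{\sqrt8}<\frac25 .
\]
Define $\rho$ by $(1+\rho^2)/(1-\rho^2)=2/(5\alpha)$. Fix a small $\alpha$, and then small $\epsilon_0$ and $\delta_0$. Then $\|T\|\le\rho'<\rho$, uniformly in $n$. So the inverse is a uniformly bounded analytic function of the blocks $v_j=\rho u_j$ in the unit ball. The lemma applies with $\gamma=2/5$.

\smallskip\noindent\textbf{Case II: $d=0$.} Choose $\sqrt8<\eta_0<1/w_0$ and let $\eta=\alpha\eta_0$. The map $v=(R_j-i\eta+i)(R_j-i\eta-i)^{-1}$ takes $\{\im R_j<\eta\}$ onto the unit ball. For real $R_j$ it gives $c_\alpha=(1+r^2+\eta^2)/(2\eta)$, as the lemma requires.

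We have $\eta w_0<\sin\alpha$ for small $\alpha$, and $D_I^2\le D_I$. So for small $\epsilon_0$ and $\delta_0$,
\[
-\im B'-\eta B'^*B'\ge cK^2,\qquad B'^*B'\le CK^2 .
\]
Let $R_I$ be complex with $\im R_I<\eta$. Suppose that $\Psi=R_If$ and $f=B'\Psi+K\varphi$. The inequality $\im f^*\Psi\le\eta\|f\|^2$ gives
\[
c\|K\Psi\|^2\le C\|\varphi\|\,\|K\Psi\|+C\|\varphi\|^2 .
\]
Thus $1-R_IB'$ is invertible and $\|K(1-R_IB')^{-1}R_IK\|\le C$.
\end{proof}

We next show that, on vectors which oscillate with frequency close to $q$, the disorder acts like a scalar. Let
\[
p=\lceil\Lambda^{1/5}\rceil,\qquad L=\lceil\exp\Lambda^{1/4}\rceil ,
\]
so that $\Lambda^{Cp}=L^{o(1)}$. Extend a vector $f$ on $I$ by zero to $\Z$, and put
\[
[f]=\|f\|_\infty+\|f(\cdot+1)+f(\cdot-1)-2f\cos q\|_2 .
\]
Call a real unit vector \emph{slow} if $[f]\le L^{-1/3}$. The first column $b=b_{t_0}$ of $\cB$ is slow, and $Db=(d+1)b$.

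\begin{lemma}\label{lem:wick}
There is a formal power series $\varsigma(w)$, independent of $I$, with the following property. Define polynomials $Q_a$ by $\sum_aQ_a(x)w^a=\varsigma/(1-wx\varsigma)$. Then for slow $f,f'$, for $a<2p$, $h\le\Lambda^9$ and large $n$,
\[
\big\|f^TR_I(D_IR_I)^af'-f^TQ_a(D_I)f'\big\|_{L^h}\le L^{-1/4}.
\]
For fixed $a$, the polynomial $Q_a$ converges as $n/m\to\theta$. Moreover,
\begin{equation}\label{mombound}
\|\E R_I(D_IR_I)^a\|\le(Ca+C)^{(a+1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $f^TR_I(D_IR_I)^af'$ has norm at most $Cp(C\Lambda\|R\|)^a\|f\|_\infty$, because $D_I$ has norm $O(\Lambda)$ on $\ell^\infty$. By the Gaussian Poincar\'e inequality and hypercontractivity, the fluctuation has $L^h$ norm at most $L^{-1/3+o(1)}$.

Wick's formula writes the mean as a sum over pairings of the $a+1$ factors $R$. Each term is the expectation of a product in which every pair carries its own copy of $R$, and in these copies the Gaussians may be replaced by random signs. So each term has norm at most $C^{a+1}$, which gives \eqref{mombound}.

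Call a pairing \emph{irreducible} if no proper initial segment is a union of pairs. Every term factors as $\mathcal E_1D_I\mathcal E_2\cdots D_I\mathcal E_s$, where each $\mathcal E_i$ comes from an irreducible pairing. Such terms decay faster than $D$ does; compare \cite{Bou}. To see this, form the graph whose vertices are the pairs and whose edges are the factors $D$. Irreducibility means that the graph stays connected when any one edge is removed. An entry $\mathcal E(j,l)$ is a sum over placements of the vertices at sites. A placement of diameter between $\varrho$ and $2\varrho$ has an edge of length at least $\varrho/2p$. Bound that edge by $Cp/\varrho$, and sum over a spanning tree of the rest. For fixed $j$ these placements contribute at most
\begin{equation}\label{diam}
(Cp\log2\varrho)^{Cp}/\varrho .
\end{equation}

Let $\mathcal E^0$ be the same sum over $\Z$, with $D_{jl}$ replaced by the scalar kernel $d\delta_{jl}+\kappa(j-l)\I(|j-l|\le m/2)$. Let $\varrho_j-1$ be the distance from $j$ to the ends of $I$. In placements of diameter less than $\varrho_j/2$, the two kernels differ by $O(1/\varrho_j)$ on each edge, by \eqref{kernel}. Removing the edge on which they differ, and using \eqref{diam} for the other placements, we get
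\[
\sum_l\|\mathcal E(j,l)-\mathcal E^0(j-l)\|\le L^{o(1)}/\varrho_j .
\]
The kernel $\mathcal E^0$ is even. It is scalar, because the law of $R_j$ is invariant under conjugation by $O(2)$. By \eqref{diam} its Fourier transform is Lipschitz with constant $L^{o(1)}$. Let $\varsigma_{\mathcal E}$ be the value of that transform at $\pm q$. Since $\sin q\ge c$, we obtain
\begin{equation}\label{scalar}
\|\mathcal Ef-\varsigma_{\mathcal E}f\|_2\le L^{o(1)}[f].
\end{equation}

The difference operator in $[\,\cdot\,]$ commutes with convolution and with reflection. The ends of $I$ add terms of size $O(\Lambda\|f\|_\infty)$. Hence $[D_If]\le C\Lambda[f]$. We may therefore apply \eqref{scalar} to $\mathcal E_s,\dots,\mathcal E_1$ in turn. There are $L^{o(1)}$ pairings, so the first claim follows with $\varsigma=\sum\varsigma_{\mathcal E}w^{e(\mathcal E)}$, where $e(\mathcal E)$ is the number of edges.

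For a fixed pairing, \eqref{diam} holds with $p$ replaced by a constant, and $\kappa$ converges pointwise. So $\varsigma_{\mathcal E}$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsd}]
Apply Proposition \ref{prop:cont} to $n^{-1}\tr(1-wM)^{-1}$. By Vitali's theorem the Stieltjes transform of $F_\theta$ continues across $U_\theta$. So $F_\theta$ is real analytic there.

Next, $(M^{a+1})_{11}=b^TR(DR)^ab$. By Lemma \ref{lem:wick} and Carleman's condition, the spectral measure of $M$ at the first coordinate vector converges in probability to a symmetric law $\nu_\theta$. This holds whenever $n/m\to\theta$, so $\nu_\theta$ is continuous in $\theta\in(d,d+1)$. By Proposition \ref{prop:cont}, the function
\[
s_\theta(z)=\int\frac{d\nu_\theta(E)}{z-E},\qquad\im z>0,
\]
continues across $\sqrt\theta\,U_\theta$, and the continuation is jointly continuous in $(\theta,z)$.

Deleting the first row and column of $M$ gives the same model with $n-1$ in place of $n$. By Cramer's rule and interlacing, this lowers $\sum_i\arg(z-E_i)$ by $-\arg\big((z-M)^{-1}_{11}\big)\in(0,\pi)$. Take expectations and sum over $\theta_1m<n\le\theta_2m$, where $d<\theta_1<\theta_2<d+1$. The LSD depends only on $\lim n/m$ \cite[Remark 3.2]{BBM}, so
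\[
\Big[\theta\int\arg(z-\sqrt\theta x)\,dF_\theta(x)\Big]_{\theta_1}^{\theta_2}=-\int_{\theta_1}^{\theta_2}\arg s_\theta(z)\,d\theta .
\]
Let $z\to E\in\sqrt\theta\,U_\theta$. Near any point where $s_\theta(E)\neq0$, it follows that
\[
\partial_\theta\big[\theta F_\theta(E/\sqrt\theta)\big]=1+\pi^{-1}\arg s_\theta(E),\qquad\arg s_\theta\in[-\pi,0],
\]
and this derivative is jointly continuous. The chain rule gives
\begin{equation}\label{xi}
\xi(x)=1+\pi^{-1}\arg s_\theta(\sqrt\theta x).
\end{equation}

Let $Z_\theta$ be the set of $x\in U_\theta$ at which $\re s_\theta(\sqrt\theta x)$ or $\im s_\theta(\sqrt\theta x)$ vanishes. By analyticity and symmetry, it remains to show that neither function vanishes on all of $U_\theta$.

All Wick terms of $\E(M^{2k+2})_{11}$, expanded in the input, are nonnegative. Keeping those which pair the first factor with the last gives $\E(M^{2k+2})_{11}\ge m^{-1}\E\tr M^{2k}$. The moments of $F_\theta$ dominate those of the Hankel LSD \cite[Corollary 3.1]{BBM}, which has unbounded support \cite{BDJ}. So $\nu_\theta$ has unbounded support, and $\im s_\theta\not\equiv0$.

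If $\re s_\theta\equiv0$, the bounded harmonic function $\arg s_\theta$ has boundary values $-\pi/2$ near $\pm\infty$. It then tends to $-\pi/2$ at infinity. This contradicts $s_\theta(z)\sim1/z$ along the ray $\arg z=\pi/4$.
\end{proof}

We now identify the constant that replaces the disorder. Define $\sigma=\sigma_n(w)$ by
\[
\E\,b^T\cG(w)b=\frac1{\sigma-w}.
\]
For $\im w<0$, the number $z=b^T\cG b$ lies in the disc $-\im z\ge|\im w||z|^2$. So does its mean, and hence $\im\sigma\ge0$. Also
\begin{equation}\label{Sigma}
\Sigma:=1-\frac w\sigma=\frac1{\E(1-wM)^{-1}_{11}}\longrightarrow\frac w{s_\theta(1/w)} .
\end{equation}
Let $w_0=1/(\sqrt\theta x)$ with $0<x\in U_\theta\setminus Z_\theta$. Then $\sigma$ continues to a fixed neighbourhood of $w_0$, on which $|\sigma|\le C$ and $\im\sigma\ge c$ for large $n$. Put
\[
\Theta^\sigma(w)=\Phi^T\big(\sigma-w\Pi_I+i\epsilon_0\Phi\Phi^T\big)^{-1}\Phi .
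\]

\begin{prop}\label{prop:mom}
Suppose that $\Phi$ has at most $\Lambda^4$ columns, all slow. At $w=w_0$, any product of $h\le\Lambda^9$ entries of $\Theta-\Theta^\sigma$ has expectation at most $e^{-ch\sqrt p}$ in modulus.
\end{prop}

\begin{proof}
Let $\varkappa=c_0p^{-1/2}$ with $c_0$ small, and first let $w$ lie in the disc $\mathcal D=\{|w+2i\varkappa|\le\varkappa\}$. Omitting the index $I$, we have
\[
\cG=\sum_{a<2p}w^aR(DR)^a+w^{2p}(RD)^p\cG(DR)^p,\qquad\|D^{1/2}\cG D^{1/2}\|\le1/\varkappa .
\]
Also $\|D^{1/2}R(DR)^{p-1}f\|^2=f^TR(DR)^{2p-1}f$, whose $L^h$ norm is at most $(Cp)^p$ by Lemma \ref{lem:wick}. Thus, between slow vectors, $\cG_I$ equals $\sum_{a<2p}w^aQ_a(D_I)$ up to $O(e^{-3p})$ in $L^h$. Taking both vectors to be $b$ gives
\[
\frac1{\sigma-w}=S(w)+O(e^{-3p}),\qquad S(w)=\sum_{a<2p}w^aQ_a(d+1).
\]

Let $x'\in[d,d+1]$. By \eqref{mombound}, the function $S/(1-w(x'-d-1)S)$ is analytic and $O(\sqrt p)$ for $|w|\le c_1p^{-1/2}$, where $c_1$ does not depend on $c_0$. Its first $2p$ Taylor coefficients are the $Q_a(x')$. For small $c_0$, Cauchy's estimate therefore gives
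\[
\sum_{a<2p}w^aQ_a(D_I)=(\sigma-w\Pi_I)^{-1}+O(e^{-2p})\quad\text{on }\mathcal D .
\]
The map $X\mapsto X(1+i\epsilon_0X)^{-1}$ takes $\Phi^T\cG_I\Phi$ to $\Theta$, and it is $1$-Lipschitz on $\{\im X\le0\}$. So on $\mathcal D$ the expectation in the statement is at most $e^{-hp}$.

After shrinking $\delta_0$, Proposition \ref{prop:cont} shows that this expectation is analytic and bounded by $C^h$ on $\Omega$. By bounded convergence its continuation agrees with the true expectation at $w_0$. The harmonic measure of $\mathcal D$ in $\Omega\setminus\mathcal D$, seen from $w_0$, is at least $c\varkappa$. The two constants theorem gives the bound $(Ce^{-c\sqrt p})^h$.
\end{proof}

\section{Determinant limits}\label{sec:det}

Fix $0<x\in U_\theta\setminus Z_\theta$ and $w=1/(\sqrt\theta x)$. Fix $\delta_1>0$, and let $k$ be a site with $\vartheta_k\in[\delta_1,\pi-\delta_1]$. Let $y$ be the diagonal matrix
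\[
y_j=\tfrac m2(\cos\vartheta_k-\cos\vartheta_j),
\]
so that $y_j$ has the sign and the order of magnitude of $j-k$.

In the cosine channel let $\zeta_0(j)=\cos\frac{n'-1}2\vartheta_j$ and $\zeta_1(j)=\cos\frac{n'+1}2\vartheta_j$. In the sine channel use sines. In each channel $\Pi\zeta_0=\zeta_0$ and $\Pi\zeta_1=0$, and the Christoffel--Darboux formula reads $[y,\Pi]=\zeta_0\zeta_1^T-\zeta_1\zeta_0^T$. Let $\psi$ be whichever of $\zeta_0,\zeta_1$ is larger in modulus at $k$. Their phases differ by $\vartheta_k$, so $|\psi(k)|\ge c$. There is then a bounded combination $\phi$ of $\zeta_0,\zeta_1$ with
\begin{equation}\label{comm}
\phi(k)=0,\qquad[y,\Pi]=\phi\psi^T-\psi\phi^T .
\end{equation}
We regard $\phi$ and $\psi$ as matrices with two columns, one for each channel. Their blocks $\phi_j,\psi_j$ are diagonal.

On the sites $j\ne k$ define
\[
H=R^{-1}-wD,\qquad G=H^{-1},\qquad a=y^{-1}\phi,\qquad Y=1+w\psi^TGa .
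\]
These matrices do not depend on $R_k$. By \eqref{comm}, $D_{jk}=a_j\psi_k$.

\begin{theorem}\label{thm:det}
Uniformly over the sites $k$ as above, apart from a deterministic set of $o(m)$ of them,
\[
\frac{\log|\det Y|}{\log n}\longrightarrow2\tau(x)\quad\text{in probability}.
\]
Moreover $Y^{-1}\prec1$, $\,GaY^{-1}\prec1$ and $a^TGa\prec1$.
\end{theorem}

Let $\hat H=H+wa\psi^T$ and $\hat G=\hat H^{-1}$. Then $\det Y=\det\hat H/\det H$, and
\begin{equation}\label{wood}
\begin{gathered}
Y^{-1}=1-w\psi^T\hat Ga,\qquad GaY^{-1}=\hat Ga,\\
Y^{-1}\psi^TG=\psi^T\hat G,\qquad wGaY^{-1}\psi^TG=G-\hat G .
\end{gathered}
\end{equation}
The key point is that $y\hat H$ is symmetric, by \eqref{comm}. Hence so is
\[
\tilde H=|y|^{-1/2}\,y\hat H\,|y|^{-1/2},
\]
and $|\det\tilde H|=|\det\hat H|$. With $s_j=|y_j|^{1/2}$ and $j\neq l$,
\begin{equation}\label{entries}
H_{jl}=-w\,\frac{\phi_j\psi_l-\psi_j\phi_l}{y_j-y_l},\qquad
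\tilde H_{jl}=-w\,\frac{y_l\phi_j\psi_l-y_j\psi_j\phi_l}{s_js_l(y_j-y_l)} .
\end{equation}
For $j,l$ on the same side of $k$, including $j=l$,
\begin{equation}\label{same}
\tilde H_{jl}-\sgn(y_j)H_{jl}=w\,\frac{\phi_j\psi_l/s_j+\psi_j\phi_l/s_l}{s_j+s_l}.
\end{equation}

Let $X$ be $H$ or $\tilde H$, and accordingly let $\omega=1$ or $\omega=\sgn y$. Then $X=\omega(R^{-1}-wd)+B$, where $B$ is deterministic, real symmetric and of norm $O(\Lambda)$. Define
\[
X^\sigma=\omega\re\sigma+i\im\sigma+B .
\]

Call $\{0<|j-k|\le L\}$ the \emph{core}, and let $I_\pm=\{\pm(j-k)>L\}$. Divide $I_\pm$ into blocks $\{2^iL<\pm(j-k)\le2^{i+1}L\}$, merging an incomplete last block with its neighbour. Let $\cV$ be the space of vectors on $I_+\cup I_-$ which, on each block and in each channel, have the form
\[
P_1(j)\cos qj+P_2(j)\sin qj,\qquad\deg P_1,\ \deg P_2\le\Lambda^2 .
\]
Then $N=\dim\cV\le\Lambda^4$. Consider a unit vector of this form on one block, of length $\ell$. Markov's polynomial inequality and summation by parts give $|P_i|\le\Lambda^C\ell^{-1/2}$ and $|P_i'|\le\Lambda^C\ell^{-3/2}$ on the block. So $\cV$ has an orthonormal basis $\Phi$ of slow vectors, each supported on one block.

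Call a real vector $f$ \emph{regular} if $\|f\|=O(1)$ and its restriction to $I_+\cup I_-$ is within $O(n^{-A})$ of $\cV$ for every $A$. We shall use the following fact. If a function is analytic and bounded by $n^C$ within distance $c\ell$ of a block, then polynomials of degree $\Lambda^2$ approximate it on the block to within $e^{-c'\Lambda^2}$.

\begin{prop}\label{prop:repl}
There is a number $\Gamma_n$ such that, for both $X=H$ and $X=\tilde H$, and for every regular $f$,
\[
\E\log|\det(X+iff^T)|=\log|\det X^\sigma|+\Gamma_n+O(\Lambda^{3/4}).
\]
\end{prop}

\begin{proof}
Call a perturbation $K$ \emph{thin} if its $i$-th singular value is at most $C\Lambda e^{-ci/\log L}$. Suppose that the inverses before and after such a perturbation have norm at most $t$ on its support. Then $\log|\det|$ changes by at most
\begin{equation}\label{thin}
\sum_i\log\big(1+Ct\Lambda e^{-ci/\log L}\big)\le C\log L\,\log^2(L+t).
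\end{equation}
We recognise thin matrices by a result of Beckermann and Townsend \cite{BT}. Suppose that $A_1K-KA_2$ has rank at most $\nu$, where $A_1,A_2$ are Hermitian with spectra in disjoint intervals of cross-ratio $\gamma$. Then the $(1+\nu i)$-th singular value of $K$ is at most $4e^{-\pi^2i/\log(16\gamma)}\|K\|$.

By \eqref{entries}, $[y,X]$ has rank at most four. So the block of $X$ between an interval in the core and a disjoint interval is thin. The restriction of \eqref{same} to either half of the core is also thin, as we see by taking $A_1=-A_2=|y|^{1/2}$.

\smallskip\noindent\textbf{Step 1.} Delete the entries of $X$ between the core and $\{L<|j-k|\le2L\}$. This perturbation is thin and is supported on $4L$ sites. By Lemma \ref{lem:weg} and \eqref{thin}, it changes the expectation by $O(\log^3L)=O(\Lambda^{3/4})$.

Let $X_0=\omega(H_{I_+}\oplus H_{I_-})$. Apart from $X_0$, the core block and $iff^T$, the remaining entries are given by \eqref{entries} and \eqref{same}. In each variable outside the core, they are combinations of $e^{\pm iqj}$ with coefficients analytic near the blocks, in the sense above. We may therefore compress them, and $iff^T$, to the sum of $\cV$ and the core. The error has norm $O(n^{-A})$ for every $A$, and by Lemma \ref{lem:weg} it changes the expectation by $o(1)$.

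\smallskip\noindent\textbf{Step 2.} Condition on the core and eliminate it. The Schur complement is $X_0+\Phi S\Phi^T$, where $S$ depends only on the core and $\im S\ge0$. Put
\[
U=1-2i\epsilon_0\Phi^T(X_0+i\epsilon_0\Phi\Phi^T)^{-1}\Phi,\qquad V=(S+i\epsilon_0)^{-1}(S-i\epsilon_0).
\]
Then $U$ is unitary, $V$ is a contraction, and
\begin{equation}\label{cayley}
\det(X_0+\Phi S\Phi^T)=\det(X_0+i\epsilon_0\Phi\Phi^T)\,\det\frac{S+i\epsilon_0}{2i\epsilon_0}\,\det(1-VU).
\end{equation}
Define $X_0^\sigma$ and $U^\sigma$ by the same replacement as in $X^\sigma$. They satisfy \eqref{cayley} with the same $S$ and $V$. Since $\im\sigma\ge c$, we have $\|U^\sigma\|\le1-c$.

Both $U$ and $U^\sigma$ are direct sums over $I_+$ and $I_-$, and the two parts of $U$ are independent. Changing $\omega$ to $-1$ on $I_-$ conjugates the corresponding parts of $U$ and $U^\sigma$. It leaves the modulus of the first factor in \eqref{cayley} unchanged. In both cases Proposition \ref{prop:mom} gives, for $h\le\Lambda^9$ and conditionally on the core,
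\[
\big|\E\tr(VU)^h-\tr(VU^\sigma)^h\big|\le\big(1+CN^2e^{-c\sqrt p}\big)^h-1=O(\Lambda^{-20}).
\]
Let $\delta=\Lambda^{-7}$. Expanding in powers of $VU/(1+\delta)$, we get
\begin{gather*}
\E\log|\det(1+\delta-VU)|=\log|\det(1-VU^\sigma)|+o(1),\\
\E\tr(1+\delta-VU)^{-1}=O(N).
\end{gather*}

Removing $\delta$ from the logarithm costs $\int_0^\delta\re\tr(1+t-VU)^{-1}dt$. For $\re z\ge0$, the function $t\re(z+t)^{-1}$ is nonnegative and increasing in $t$. So the range $e^{-\Lambda^2}\le t\le\delta$ contributes $O(N\delta\Lambda^2)=o(1)$ in expectation. The remaining range contributes at most
\[
N\log\big(1+e^{-\Lambda^2}\|(1-VU)^{-1}\|\big).
\]
Here $\|(1-VU)^{-1}\|\le C(1+\|S\|)^2(1+\|(X_0+\Phi S\Phi^T)^{-1}\|)$. By Lemma \ref{lem:weg}, this contribution also has expectation $o(1)$.

We may thus replace $X_0$ by $X_0^\sigma$. The cost is $o(1)$ plus a constant, coming from the first factor in \eqref{cayley}, which depends neither on $\omega$ nor on $f$.

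\smallskip\noindent\textbf{Step 3.} Undo the compression. Remove $iff^T$ and all entries between the core and $I_+\cup I_-$. Replace the core block by $\omega H_0$, where $H_0$ is the direct sum of the restrictions of $H$ to the two halves of the core. This perturbation is thin. The imaginary part is now at least $c$ outside the core. So the norm of each full inverse is at most $\Lambda^C$ times one plus the norm of its core block. By Lemma \ref{lem:weg} and \eqref{thin}, the cost is $O(\Lambda^{3/4})$.

What remains is $\log|\det X^\sigma_{I_+\cup I_-}|+\E\log|\det H_0|$. The same operation on $X^\sigma$ costs $O(\Lambda^{3/4})$. It leaves $\log|\det X^\sigma_{I_+\cup I_-}|$ and a core term which does not depend on $\omega$. Comparing the two completes the proof.
\end{proof}

Subtracting the case $f=0$ gives $\E\log|1+if^TX^{-1}f|=O(\Lambda^{3/4})$. As $f^TX^{-1}f$ is real, Markov's inequality and polarization yield
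\begin{equation}\label{iso}
f^TH^{-1}f'\prec1,\qquad f^T\tilde H^{-1}f'\prec1\qquad\text{for regular }f,f'.
\end{equation}

\begin{lemma}\label{lem:fh}
For all but $o(m)$ of the sites $k$,
\[
\log|\det\tilde H^\sigma|-\log|\det H^\sigma|=(2\tau(x)+o(1))\Lambda .
\]
\end{lemma}

\begin{proof}
Both matrices preserve the channels, so we show that each channel contributes $\tau\Lambda$. Let $\mathcal P=\operatorname{Ran}\Pi\cap\psi^\perp$, of dimension $N_0$, and let $m_0$ be the dimension of the channel. Since $\Pi$ is a projection, $|\det H^\sigma|\asymp|\sigma|^{m_0}|\Sigma|^{N_0}$.

Let $e_k$ be the coordinate vector at $k$, and put $P=\Pi(1-e_k\psi^T/\psi(k))$. This is an oblique projection onto $\mathcal P$. It satisfies $Pe_k=0$, and $yP$ is symmetric. Let $\hat\sigma=\sigma$ where $y\ge0$, and $\hat\sigma=\bar\sigma$ where $y<0$. Then
\[
|\det\tilde H^\sigma|\asymp|\det(\hat\sigma-wP)|
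=|\sigma|^{m_0}\,\frac{|\det T(\mathsf f)|}{|\det T(2\cos\vartheta_k-2\cos\vartheta)|}.
\]
Here $T(\cdot)$ is the compression of a multiplication operator to $\mathcal P$, and
\[
\mathsf f(\vartheta)=2|\cos\vartheta_k-\cos\vartheta|\times
\begin{cases}\Sigma,&|\vartheta|>\vartheta_k,\\-\bar\Sigma,&|\vartheta|<\vartheta_k.\end{cases}
\]
The denominator is a Chebyshev polynomial. It equals $\psi(k)$ divided by one of $\frac12$, $\cos\frac{\vartheta_k}2$, $\sin\frac{\vartheta_k}2$, $\sin\vartheta_k$, and so it is of order one.

In the basis $b_t\pm b_{-t}$, the matrix $T(\mathsf f)$ is the even or odd part of the Toeplitz matrix with entries $\sum_{\nu\in\Z}\hat{\mathsf f}(s-t+\nu m)$. Let $T_0(\mathsf f)$ be the part with $\nu=0$. For $|l|\ge2$ we have $\hat{\mathsf f}(l)=\sum_\pm e^{\pm il\vartheta_k}h_\pm(l)$, where the $h_\pm$ are rational and $O(l^{-2})$. Also $|s-t|\le(1-c)m$. So the terms with $\nu\ne0$ add up to
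\[
m^{-2}\sum_\pm e^{\pm i(s-t)\vartheta_k}\,\Omega_\pm\big((s-t)/m\big),
\]
with $\Omega_\pm$ bounded in $C^2$. This matrix has trace norm $O(1/m)$.

Both $T(\mathsf f)$ and $T_0(\mathsf f)$ have imaginary part at least $c/m$. For $T$ this follows from $\Pi_{kk}\le1-c$. For $T_0$ it holds because a trigonometric polynomial of degree at most $m$ has at most half of its squared $L^2$ norm within $c/m$ of $\pm\vartheta_k$. Hence $|\det T(\mathsf f)|\asymp|\det T_0(\mathsf f)|$.

Up to the normalization of one basis vector, $T_0(\mathsf f)$ is one of the four Toeplitz+Hankel matrices of Deift, Its and Krasovsky \cite[Theorem 1.25 and Remark 1.6]{DIK}. Consider an even symbol of modulus $2|\cos\vartheta'-\cos\vartheta|$ whose phase is constant except for jumps $\pm2\pi\beta$ at $\pm\vartheta'$. Their theorem says that for fixed $\vartheta'\in(0,\pi)$ the determinant of order $N_0$ has modulus $\asymp N_0^{1/4-\beta^2}$, uniformly for $\beta$ in compact subsets of $(-\frac12,\frac12)$. For our symbol $\beta=\pi^{-1}\arg\Sigma-\frac12$. By \eqref{xi} and \eqref{Sigma}, $\beta\to\frac12-\xi$, and so $\frac14-\beta^2\to\tau$.

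It remains to pass from a fixed $\vartheta'$ to $\vartheta_k$. Given $\epsilon>0$, the set of $\vartheta'$ for which the logarithm of this asymptotic formula is wrong by more than $\epsilon\Lambda$ has measure $o(1)$. So all but $o(m)$ of the $\vartheta_k$ lie within $\epsilon/m$ of a point outside that set. Moving the singularity to this point changes the symbol by $O(\epsilon/m)$. Along the way the imaginary part of the matrix is at least $cT_0(\mathsf g)$, where $\mathsf g=|\cos\vartheta_k-\cos\vartheta|+1/m$. The inverse therefore has trace norm at most $C\tr T_0(1/\mathsf g)=O(m\Lambda)$. So $\log|\det|$ changes by $O(\epsilon\Lambda)$. Let $\epsilon\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We begin with the three bounds. Since
\[
\hat G=|y|^{-1/2}\tilde H^{-1}\sgn(y)|y|^{1/2},
\]
the estimate \eqref{iso} gives
\begin{equation}\label{iso2}
f^TGf'\prec\|f\|\,\|f'\|,\qquad f^T\hat Gf'\prec\big\||y|^{-1/2}f\big\|\,\big\||y|^{1/2}f'\big\| .
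\end{equation}
This applies to the columns of $a$, of $\psi$, and of
\[
F_z=(y-z)^{-1}(\phi,\psi),\qquad|\im z|\ge c|z|,\quad n^{-1}\le|z|\le n^2 .
\]
Indeed, after multiplication by the weights and normalization, their real and imaginary parts are regular. The relevant norms satisfy
\begin{equation}\label{norms}
\begin{gathered}
\|a\|\le C,\qquad\|F_z\|\le C|z|^{-1/2},\qquad\big\||y|^{-1/2}F_z\big\|\le C\Lambda/|z|,\\
\big\||y|^{1/2}F_z\big\|+\big\||y|^{1/2}a\big\|+\big\||y|^{-1/2}\psi\big\|\le C\Lambda .
\end{gathered}
\end{equation}
With \eqref{wood}, this gives $a^TGa\prec1$ and $Y^{-1}\prec1$.

Next let $f$ be a column of $|y|^{-1/2}\phi$. Put $v=\tilde H^{-1}f$ and $\mathsf m=f^Tv$, so that $\mathsf m\prec1$. As a function of any one Gaussian variable, $\mathsf m$ is rational of bounded degree. So $\arctan\mathsf m$ has bounded total variation in that variable. The gradient of $\mathsf m$ in the variables at site $j$ has norm at least $|R_j^{-1}v_j|^2/\sqrt2$. Hence
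\[
\E\,\frac{|R_j^{-1}v_j|^2}{1+\mathsf m^2}\le C .
\]
Sum over $j$ with weights $1/|y_j|$, and use $\|R\|\prec1$. We get $|y|^{-1/2}v\prec1$. This vector is a column of $\hat Ga=GaY^{-1}$, so the third bound holds.

Proposition \ref{prop:repl} and Lemma \ref{lem:fh} give $\E\log|\det Y|=(2\tau+o(1))\Lambda$. It remains to prove concentration. Fix a small $\epsilon>0$, and split the sites into at most $1+1/\epsilon$ shells
\[
\{j:\ n^{(i-1)\epsilon}\le|j-k|<n^{i\epsilon}\}.
\]
Resample $R$ on one shell, and mark the new matrices by $\circ$. Let
\[
\chi=\frac1{1+(y/n^{(i+1)\epsilon})^{2h}}-\frac1{1+(y/n^{(i-2)\epsilon})^{2h}},
\]
where $h$ is a large fixed integer. Then $\chi=1+O(n^{-2h\epsilon})$ on the shell. By partial fractions,
\[
\chi=\sum_z\frac{c_zz}{y-z},\qquad\frac\chi y=\sum_z\frac{c_z}{y-z},
\]
where $z$ runs over the $4h$ poles and $|c_z|=1/2h$. The moduli of the poles differ by a factor of at most $n^{3\epsilon}$.

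The matrix $H(G^\circ-G)H$ is supported on the shell. Hence
\[
Y^\circ-Y=w\,(H\chi G\psi)^T(G^\circ-G)(H\chi Ga),
\]
up to an error which, by Lemma \ref{lem:weg}, is $O(n^{C-2h\epsilon})$ with probability tending to one. For large $h$ this error is negligible. By \eqref{comm}, $[H,(y-z)^{-1}]=-wF_zJF_z^T$, where $J$ is the standard $4\times4$ symplectic matrix. Write the $4\times4$ identity as $(e,e')$, with two columns in each part. Then
\begin{align*}
H\chi Ga&=\sum_zF_z\alpha_z,&\alpha_z&=c_z(e-wzJF_z^TGa),\\
H\chi G\psi&=\sum_zzF_z\beta_z,&\beta_z&=c_z(e'-wJF_z^TG\psi).
\end{align*}
So the nonzero eigenvalues of $Y^\circ Y^{-1}-1$ are those of the product of the two block matrices
\[
\big(wzF_z^T(G^\circ-G)F_{z'}\big)_{z,z'}\qquad\text{and}\qquad\big(\alpha_zY^{-1}\beta_{z'}^T\big)_{z,z'} .
\]
By \eqref{wood}, \eqref{iso2} and \eqref{norms}, each of these is $\prec n^{3\epsilon/2}$. Thus $\det Y^\circ/\det Y\prec n^{6\epsilon}$, and by symmetry the same holds for the reciprocal.

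By Lemma \ref{lem:weg} and \eqref{wood}, $\Lambda^{-1}\log|\det Y|$ is bounded in $L^4$. The Efron--Stein inequality now bounds the upper limit of its variance by $36\epsilon^2(1+1/\epsilon)$. As $\epsilon$ is arbitrary, the variance tends to zero.
\end{proof}

\section{The eigenvectors}\label{sec:vec}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
By symmetry assume that $\mathcal K\subset(0,\infty)$. Give the pair $(i,k)$ the weight $|\hat u_i(k)|^2$, which is comparable to $\pi_{u_i}(k)$. We may discard any set of pairs of expected total weight $o(n)$. Each site has total weight $\tr D_{kk}\le2(d+1)$. So we may restrict to $\vartheta_k\in[\delta_1,\pi-\delta_1]$ and let $\delta_1\to0$ at the end. We may also assume that $\|R\|\le\Lambda$.

Fix $\delta>0$. For $E$ in a small neighbourhood of $\sqrt\theta\,\mathcal K$, take $w=1/E$ and $\tau=\tau(E/\sqrt\theta)$. Call $(k,E)$ \emph{good} if $H$ is invertible and
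\[
n^{\tau-\delta}\le\|Y\|\le n^{2\tau+\delta},\qquad\|Y^{-1}\|+\|GaY^{-1}\|+\|a^TGa\|\le n^\delta .
\]
A $2\times2$ matrix satisfies $|\det Y|^{1/2}\le\|Y\|=|\det Y|\,\|Y^{-1}\|$. So by Theorem \ref{thm:det}, for each $E$, the expected proportion of sites which are not good tends to zero. Goodness does not depend on $R_k$. By Lemma \ref{lem:palm} and dominated convergence, we may discard the pairs for which $(k,E_i)$ is not good.

Let $Mu=Eu$ with $(k,E)$ good, and put $\Psi=R\hat u$. Then $D\Psi=E\hat u$, so $\|\Psi\|\ge c$ and $(R^{-1}-wD)\Psi=0$. Write $\Psi'$ for the part of $\Psi$ away from $k$, and let $s=\psi^T\Psi\in\R^2$, the product now running over all sites. The equations at the sites $j\neq k$ give
\begin{equation}\label{spin}
s=Y\psi_k\Psi_k,\qquad\Psi'=wGaY^{-1}s .
\end{equation}
The equation at $k$ gives
\begin{equation}\label{root}
\hat u(k)=R_k^{-1}\Psi_k=\Xi\Psi_k,\qquad\Xi=wD_{kk}+w^2\psi_ka^TGa\psi_k ,
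\end{equation}
where $\|\Xi\|\le Cn^\delta$.

By \eqref{spin}, $c\le\|\Psi\|\le Cn^\delta|s|$. Therefore
\[
|\hat u(k)|\ge\frac{|\Psi_k|}\Lambda\ge\frac{c|s|}{\Lambda\|Y\|}\ge n^{-2\tau-3\delta}.
\]

For the upper bound, let $\zeta$ be any of the four vectors $\zeta_0,\zeta_1$ in the two channels. They do not depend on $k$, and
\[
\sum_i|\zeta^TR\cB u_i|^2=\|\cB^TR\zeta\|^2\le Cm\Lambda^2 .
\]
After discarding $o(n)$ eigenvectors we thus have $|s|\le n^\delta$ for every $k$. Let $e$ be a unit vector orthogonal to a leading right singular vector of $Y\psi_k$. If $\Psi_k$ makes an angle of at least $n^{-2\delta}$ with the line $\R e$, then $|s|\ge cn^{-2\delta}\|Y\||\Psi_k|$. In that case \eqref{root} gives
\[
|\hat u(k)|\le Cn^{-\tau+5\delta}.
\]

Suppose instead that the angle is smaller. A traceless symmetric $2\times2$ matrix is determined by its action on one unit vector. So \eqref{root} places $R_k^{-1}$ within $Cn^{-\delta}$ of the traceless symmetric matrix that sends $e$ to $\Xi e$. As $\|R_k\|\le\Lambda$, this confines $R_k$ to a set of diameter $O(\Lambda^2n^{-\delta})$, determined by $E$ and the other sites. By Lemma \ref{lem:palm}, these pairs have expected total weight $o(n)$.

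For all remaining pairs,
\[
n^{-4\tau-6\delta}\le|\hat u(k)|^2\le Cn^{-2\tau+10\delta}.
\]
Finally $E_i/\sqrt\theta=\lambda_i+o(1)$, and $\tau$ is uniformly continuous near $\mathcal K$. Taking $\delta<\epsilon/10$ completes the proof.
\end{proof}

\begin{thebibliography}{BBM14}

\bibitem[BBM14]{BBM} A. Basak, A. Bose and S. S. Mukherjee, Limiting spectral distribution of a class of Hankel type random matrices, arXiv:1408.0874 (2014).

\bibitem[BT17]{BT} B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1227--1248.

\bibitem[BG11]{BG2} E. Bogomolny and O. Giraud, Perturbation approach to multifractal dimensions for certain critical random matrix ensembles, arXiv:1106.5898 (2011).

\bibitem[BG21]{BG} E. Bogomolny and O. Giraud, Statistical properties of structured random matrices, \emph{Phys. Rev. E} 103 (2021), 042213; arXiv:2012.14322.

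\bibitem[BM02]{BM} A. Bose and J. Mitra, Limiting spectral distribution of a special circulant, \emph{Statist. Probab. Lett.} 60 (2002), 111--120.

\bibitem[BV26]{BV} A. Bose and P. Vishwakarma, Revisiting Toeplitz and Hankel random matrices via $*$-convergence of circulant-type matrices, arXiv:2605.16160 (2026).

\bibitem[Bou18]{Bou} J. Bourgain, On a homogenization problem, \emph{J. Stat. Phys.} 172 (2018), 314--320.

\bibitem[BDJ06]{BDJ} W. Bryc, A. Dembo and T. Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices, \emph{Ann. Probab.} 34 (2006), 1--38.

\bibitem[CW01]{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem[CFS84]{CFS} F. Constantinescu, J. Fr\"ohlich and T. Spencer, Analyticity of the density of states and replica method for random Schr\"odinger operators on a lattice, \emph{J. Stat. Phys.} 34 (1984), 571--596.

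\bibitem[DIK11]{DIK} P. Deift, A. Its and I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities, \emph{Ann. of Math.} 174 (2011), 1243--1299; arXiv:0905.0443.

\bibitem[Lev90]{Lev} L. S. Levitov, Delocalization of vibrational modes caused by electric dipole interaction, \emph{Phys. Rev. Lett.} 64 (1990), 547--550.

\bibitem[Llo69]{Ll} P. Lloyd, Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states, \emph{J. Phys. C} 2 (1969), 1717--1725.

\bibitem[SV11]{SV} A. Sen and B. Vir\'ag, Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix, \emph{Electron. Commun. Probab.} 16 (2011), 706--711.

\end{thebibliography}
\end{document}
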